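# The Real Wielandt-Hoffman Problem Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of finding the Frobenius distance between the orthogonal similarity orbits of two real normal $n\times n$ matrices $A$ and $\Lambda$ is considered. For unitary orbits, the Wielandt-Hoffman Theorem reduces this to a matching of eigenvalues. The real problem is shown to be NP-hard, even when each matrix has simple eigenvalues of which exactly one is real. On the other hand, the squared distance exceeds the Wielandt-Hoffman value by at most $4\|A\|_2\|\Lambda\|_2$, and the constant 4 is sharp. Under the Exponential Time Hypothesis, no polynomial time algorithm improves this error to $n^{-\theta}\|A\|_2\|\Lambda\|_2$ for any fixed $\theta>0$.

## 1 Introduction

A real normal matrix is determined up to orthogonal similarity by its eigenvalues. Its canonical form is quasi-diagonal, with a $1\times1$ block for each real eigenvalue and a block

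$$B(a+\mathrm{i}b):=\begin{bmatrix}a&b\\-b&a\end{bmatrix},\qquad b>0,$$

for each conjugate pair. Write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Chu [2] posed the following problem.

**Problem A** Given $A\in\mathbb R^{n\times n}$ and a quasi-diagonal matrix $\Lambda$, determine

$$D(A,\Lambda):=\min_{Q\in O(n)}\|Q^T\Lambda Q-A\|^2 \tag{1}$$

and a minimizing $Q$.

If $\Lambda$ has real spectrum, or if $A$ is symmetric, the problem is solved by sorting eigenvalues [2, 3]. Throughout this paper $A$ is normal. Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $\Lambda$ and $A$. The Wielandt-Hoffman Theorem [6] says that the minimum over *unitary* similarities is

$$W(A,\Lambda):=\min_{\pi}\sum_{i=1}^n|\lambda_{\pi(i)}-\mu_i|^2, \tag{2}$$

where $\pi$ runs through the permutations. This assignment problem is solvable in $O(n^3)$ arithmetic operations [1].

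Chu observed that the theorem does not survive the restriction to real matrices. In a $3\times3$ example his descent flow gave $496.2$, while $W=461$. He obtained partial results for "compatible" spectra and left the general case open. Since $D$ depends only on the two spectra, one may hope for a real Wielandt-Hoffman Theorem, that is, an efficient rule producing $D$ from the eigenvalues.

We show that no such rule exists unless P = NP, and we determine, up to a factor $n^{o(1)}$ and under a standard hypothesis, what accuracy can be reached efficiently. The results are as follows.

1. Always $W\le D\le W+4\|A\|_2\|\Lambda\|_2$. The constant is sharp, and a $Q$ meeting the upper bound is found from the canonical forms in $O(n^3)$ operations (Theorem 3.1).
2. Computing $D$ is NP-hard, even if both spectra are simple and each contains exactly one real number (Theorem 5.1).
3. Under the Exponential Time Hypothesis, $D$ cannot be computed in polynomial time to within $n^{-\theta}\|A\|_2\|\Lambda\|_2$ for any fixed $\theta>0$, and it has no fully polynomial approximation scheme (Theorem 6.1).

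A recent survey of matrix nearness problems is [12]. NP-hardness is known for general quadratic optimization on Grassmann and Stiefel manifolds [10, 11], and for the unbalanced Procrustes problem [15]. The closest result is [13], where (1) is shown to be strongly NP-hard for a pair of general nonsymmetric matrices. To our knowledge, none of these results covers two normal matrices. In that case the data are just $2n$ points in the plane, and the complex version of the problem is easy.

Our approach is to take $\Lambda$ skew-symmetric except for one diagonal entry. Problem A then becomes an optimization over the roots of a polynomial subject to interlacing. We use half of the eigenvalues of $A$ to give each root two preferred positions, and the other half to impose an arbitrary linear functional on the polynomial. This encodes a zero-one least squares problem with a Cauchy matrix. Both lower bounds are applications of the encoding.

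## 2 Preliminaries

Let $\langle X,Y\rangle:=\operatorname{trace}(XY^T)$ and $M(\Lambda):=\{Q^T\Lambda Q\mid Q\in O(n)\}$. Then

$$D(A,\Lambda)=\|A\|^2+\|\Lambda\|^2-2\max_{X\in M(\Lambda)}\langle X,A\rangle. \tag{3}$$

We use von Neumann's inequality [7]: $|\langle X,Y\rangle|$ is at most the sum of the products of the singular values of $X$ and $Y$, taken in the same order. In statements about complexity, $A$ and $\Lambda$ are quasi-diagonal with rational entries written in binary, and algorithms are deterministic.

Our hard instances have order $n=2N+1$ and the form

$$\begin{aligned}\Lambda&=[1]\oplus B(\mathrm i\sigma_1)\oplus\cdots\oplus B(\mathrm i\sigma_N),&&0<\sigma_1<\cdots<\sigma_N,\\ A&=[b_0]\oplus B(b_1+\mathrm i\omega_1)\oplus\cdots\oplus B(b_N+\mathrm i\omega_N),&&0=\omega_0<\omega_1<\cdots<\omega_N.\end{aligned} \tag{4}$$

Let $A_S$ and $A_K$ be the symmetric and skew-symmetric parts of $A$. For a unit vector $u$, put $P_u:=I-uu^T$ and $K_u:=P_uA_KP_u$. Write the eigenvalues of $K_u$ as $0,\pm\mathrm is_1(u),\ldots,\pm\mathrm is_N(u)$, where $0\le s_1(u)\le\cdots\le s_N(u)$. Define

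$$\psi(u):=2\sum_{l=1}^N\sigma_ls_l(u),\qquad \Phi(u):=u^TA_Su+\psi(u). \tag{5}$$

**Lemma 2.1** *For the matrices (4),*

$$\max_{X\in M(\Lambda)}\langle X,A\rangle=\max_{\|u\|=1}\Phi(u).$$

*Moreover, $|\psi(u)-\psi(u')|\le4\sigma_N\omega_N\|u-u'\|$ for all unit vectors $u,u'$.*

(pf): Let $\mathcal Z$ be the set of real skew-symmetric matrices with eigenvalues $0,\pm\mathrm i\sigma_1,\ldots,\pm\mathrm i\sigma_N$. The elements of $M(\Lambda)$ are the matrices $X=uu^T+Z$ with $\|u\|=1$, $Z\in\mathcal Z$ and $Zu=0$. For these,

$$\langle X,A\rangle=u^TA_Su+\langle Z,K_u\rangle.$$

By von Neumann's inequality, $\langle Z,K_u\rangle\le\psi(u)$ for every $Z\in\mathcal Z$. Equality is attained with $Zu=0$ by giving $Z$ its canonical form in an orthonormal basis of $u^\perp$ that reduces $K_u$. This proves the first assertion. It also shows that $\psi(u)=\max_{Z\in\mathcal Z}\langle Z,K_u\rangle$.

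Now

$$K_u-K_{u'}=(P_u-P_{u'})A_KP_u+P_{u'}A_K(P_u-P_{u'}).$$

The singular values of $P_u-P_{u'}$ sum to at most $2\|u-u'\|$, so those of $K_u-K_{u'}$ sum to at most $4\omega_N\|u-u'\|$. Since $\|Z\|_2=\sigma_N$, the second assertion follows. ∎

We next need a skew-symmetric form of the classical secular equation [5] and of the converse of the interlacing theorem [4]. Select the block $[b_0]$ and $m$ other blocks of $A$, and let $V$ be the corresponding coordinate subspace. Let $0=y_0<y_1<\cdots<y_m$ be the squares of the selected numbers $\omega_l$. Define

$$q_j(y):=\prod_{\substack{0\le k\le m\\k\ne j}}(y-y_k),\qquad p_r(y):=\prod_{i=1}^m(y-r_i^2),\qquad \mathcal B:=\prod_{i=1}^m\left[\sqrt{y_{i-1}},\sqrt{y_i}\right].$$

**Lemma 2.2** *Let $u\in V$ be a unit vector whose components in the selected blocks have squared lengths $w_0,\ldots,w_m$. The numbers $s_l(u)$ consist of the unselected $\omega_l$ together with numbers $0\le r_1\le\cdots\le r_m$ satisfying*

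$$p_r=\sum_{j=0}^mw_jq_j,\qquad \sum_{j=0}^mw_jy_j=\sum_{j=0}^my_j-\|r\|^2. \tag{6}$$

*As $u$ runs through the unit sphere of $V$, the vector $r$ runs through exactly the box $\mathcal B$.*

(pf): On $V^\perp$ the matrix $K_u$ agrees with $A_K$. Let $K$ be the restriction of $A_K$ to $V$. By Cramer's rule, its compression to $V\cap u^\perp$ has characteristic polynomial

$$\det(zI-K)\,u^T(zI-K)^{-1}u=\prod_{k=0}^m(z^2+y_k)\sum_{j=0}^m\frac{w_j}{z^2+y_j}.$$

Setting $y=-z^2$ gives the first identity in (6). Comparing coefficients of $y^{m-1}$ gives the second.

If all $w_j>0$, then $p_r(y_j)=w_jq_j(y_j)$ alternates in sign, so $r\in\mathcal B$. The general case follows by continuity. Conversely, if $r\in\mathcal B$, the numbers $w_j:=p_r(y_j)/q_j(y_j)$ are nonnegative. They satisfy $p_r=\sum w_jq_j$ by Lagrange interpolation, and they sum to one because $p_r$ is monic. ∎

**Remark** In Chu's example the spectra of $\Lambda$ and $A$ are $\{15,-3\pm12\mathrm i\}$ and $\{-4,1\pm2\mathrm i\}$. The matrix $(\Lambda+3I)/18$ has the form (4). For it, $\Phi=1-\frac54r^2+\frac43r$ on $[0,2]$, with maximum $61/45$. Hence $D=557-2(18\cdot\frac{61}{45}+6)=496.2$, and the value found numerically in [2] is the exact global minimum.

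## 3 A Sharp Estimate by Matching

We first determine how much the Wielandt-Hoffman value says about the real problem. Let $\operatorname{wd}(A)$ be the difference between the largest and the smallest real part of an eigenvalue of $A$. Clearly $\operatorname{wd}(A)\le2\|A\|_2$.

**Theorem 3.1** *For all real normal matrices $A$ and $\Lambda$ of order $n$,*

$$W\le D\le W+\operatorname{wd}(A)\operatorname{wd}(\Lambda)\le W+4\|A\|_2\|\Lambda\|_2. \tag{7}$$

*If both matrices are in canonical form, a permutation matrix $Q$ meeting the upper bounds can be found in $O(n^3)$ arithmetic operations. Neither error term can be multiplied by a constant less than one that is independent of $n$.*

(pf): The first inequality is the Wielandt-Hoffman Theorem. For the second, take the eigenvalues of $\Lambda$ in the closed upper half plane as left vertices and those of $A$ as right vertices, with multiplicity. Give an edge $(\lambda,\mu)$ the weight $\operatorname{Re}(\lambda\bar\mu)$. Call a bipartite multigraph a *plan* if real vertices have degree one and nonreal vertices have degree two.

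Listing each nonreal vertex twice, we find a plan of maximal weight $H$ by solving an $n\times n$ assignment problem. Reflection into the upper half plane turns any matching of the full spectra into a plan without decreasing its weight. Hence

$$\|A\|^2+\|\Lambda\|^2-2H\le W. \tag{8}$$

Call an edge $e=(\lambda,\mu)$ of the optimal plan *mixed* if exactly one of its ends is real. Its weight is then $x_ey_e$, where $x_e:=\operatorname{Re}\lambda$ and $y_e:=\operatorname{Re}\mu$. The number of mixed edges is even, because nonreal vertices have even degree.

Exchanging the right ends of two mixed edges $e,f$ produces edges of total weight at least $x_ey_f+x_fy_e$. By optimality,

$$\Delta_{ef}:=(x_e-x_f)(y_e-y_f)\ge0.$$

We may therefore order the mixed edges so that both coordinates are nondecreasing. Pair the first with the second, the third with the fourth, and so on. Summing over these pairs gives

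$$\sum\Delta_{ef}\le\operatorname{wd}(\Lambda)\operatorname{wd}(A). \tag{9}$$

Set aside the edges with two real ends, together with those ends. Modify each pair $e,f$ as follows.

**Case 1** (The real ends lie on the same side.) Merge these ends $a,a'$ into one vertex of degree two, which carries the block $\operatorname{diag}\{a,a'\}$.

**Case 2** (The real ends lie on opposite sides.) Say $e=(a,\mu)$ and $f=(\lambda,b)$ with $a,b$ real. Remove $a$ and $b$, and replace $e,f$ by a new edge $(\lambda,\mu)$.

The resulting bipartite multigraph is 2-regular, so its edges split into two perfect matchings. Each matching prescribes a simultaneous block arrangement of $\Lambda$ and $A$:

- For each original edge in the matching, and each edge set aside, place the blocks at its two ends against each other.
- For a new edge in the matching, place $[a]\oplus B(\lambda)$ against $B(\mu)\oplus[b]$.
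- For a new edge not in the matching, place $[a]$ against $[b]$.

Every block is used exactly once, so each arrangement is realized by a permutation matrix $Q$.

We add the values of $\langle Q^T\Lambda Q,A\rangle$ for the two arrangements. An edge that is not mixed contributes twice its weight. A pair in Case 1 contributes $(x_e+x_f)(y_e+y_f)$. A pair in Case 2 contributes $x_ey_e+x_fy_e+x_fy_f$ in one arrangement and $x_ey_f$ in the other. In both cases the total is

$$(x_e+x_f)(y_e+y_f)=2(x_ey_e+x_fy_f)-\Delta_{ef}.$$

The better arrangement thus has $2\langle Q^T\Lambda Q,A\rangle\ge2H-\sum\Delta_{ef}$. Together with (8) and (9), this proves (7).

For sharpness, let the spectra be the roots of $z^n-1$ and of $z^n+1$. Then $W\le\pi^2/n$, and both error terms are at most 4. The matrices $A$ and $X\in M(\Lambda)$ are orthogonal with opposite determinants. So $X^TA$ has the eigenvalue $-1$, and $D\ge4$. Let $n\to\infty$. ∎

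**Remark** If neither matrix has a real eigenvalue, there are no mixed edges, and the proof gives $D=W$.

## 4 Encoding a Discrete Least Squares Problem

We now show that the matrices (4) can express the following problem.

**Problem B** Given positive integers $t_1<\cdots<t_m$ (the nodes), positive integers $z_1,\ldots,z_d$ different from the nodes (the poles), and rational numbers $\delta_i\ne0$, $c_\nu$, $v_\nu$, find the minimum $E_*$ of

$$E(x):=\sum_{\nu=1}^d\left(c_\nu\sum_{i=1}^m\frac{\delta_ix_i}{z_\nu-t_i}-v_\nu\right)^2,\qquad x\in\{0,1\}^m. \tag{10}$$

An integer $P\ge2$ is a *bound* for the instance if $m$, $d$, $t_i$, $z_\nu$, $|\delta_i|$, $1/|\delta_i|$, $|c_\nu|$ and $|v_\nu|$ are all at most $P$.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Given an instance of Problem B, a bound $P$, and an odd integer $n\ge4m+1$, one can construct rational matrices $A,\Lambda$ of order $n$ and of the form (4), and rational numbers $D_0$ and $\eta>0$, such that*

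$$|D(A,\Lambda)-D_0-2\eta E_*|\le\frac{\eta}{10},\qquad \|A\|_2,\ \|\Lambda\|_2,\ \eta^{-1}\le P^C. \tag{11}$$

*The time needed is polynomial in $n$, $\log P$ and the bit length of the instance.*

(pf): We use the parameters

$$h:=\frac1{100P^9},\qquad \beta:=\frac{12P^5}{h^2},\qquad \eta:=\frac1{800\beta^2P^2},\qquad R:=1+\frac{25600P^4}{\eta}.$$

*Step 1. Expressing $E$ through a polynomial.* Put

$$\alpha_i(x_i):=\sqrt{t_i-h\delta_ix_i},\qquad \alpha(x):=(\alpha_1(x_1),\ldots,\alpha_m(x_m)).$$

Let $a_{\nu i}:=\delta_i/(z_\nu-t_i)$ and $\ell_\nu:=\sum_ia_{\nu i}x_i$. With $p_*(y):=\prod_i(y-t_i)$, we have

$$\frac{p_{\alpha(x)}(z_\nu)}{p_*(z_\nu)}=\prod_i(1+ha_{\nu i}x_i)=1+h\ell_\nu+\frac{h^2}2\Big(\ell_\nu^2-\sum_ia_{\nu i}^2x_i\Big)+\rho_\nu.$$

Since $\sum_i|a_{\nu i}|\le P^2$ and $hP^2\le1$, the remainder satisfies $|\rho_\nu|\le h^3P^6/2$. We solve for $\ell_\nu^2$ and substitute in (10). As $\sum c_\nu^2\le P^3$, this gives

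$$\big|E(x)-L(p_{\alpha(x)})-g^Tx-g_0\big|\le hP^9=\frac1{100}, \tag{12}$$

where

$$L(p):=\frac2{h^2}\sum_\nu c_\nu^2\frac{p(z_\nu)}{p_*(z_\nu)},\qquad g_0:=\sum_\nu\Big(v_\nu^2-\frac{2c_\nu^2}{h^2}\Big),$$

$$g_i:=\sum_\nu\Big(c_\nu^2a_{\nu i}^2-\frac{2c_\nu^2a_{\nu i}}h-2c_\nu v_\nu a_{\nu i}\Big),\qquad 1\le i\le m.$$

The functional $L$ is linear, and $|g_i|\le5P^5/h\le\beta$.

Set $y_0:=0$ and $y_i:=t_i+\frac12$, and define $q_j$ and $\mathcal B$ as in Section 2. Because $h|\delta_i|\le\frac14$, each $\alpha(x)$ is interior to $\mathcal B$. At a pole $z$, the distances $|z-t_i|$ are integers in $[1,P]$, and each value occurs at most twice. Therefore

$$\left|\frac{q_j(z)}{p_*(z)}\right|=\frac{z}{|z-y_j|}\prod_i\left|1-\frac1{2(z-t_i)}\right|\le2P\exp\Big(\sum_{k=1}^P\frac1k\Big)\le6P^2.$$

Thus $|L(q_j)|\le\beta$. By Lemma 2.2, $|L(p_r)|\le\beta$ throughout $\mathcal B$.

The function $L(p_r)$ is affine in each $r_i^2$, and $r_i^2$ ranges over an interval of length at least one inside $[0,2P]$. So each partial derivative in $r_i$ is at most $4\beta\sqrt{2P}$ in modulus, and

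$$|L(p_r)-L(p_{r'})|\le\sqrt{32}\,\beta P\,\|r-r'\|\qquad(r,r'\in\mathcal B). \tag{13}$$

*Step 2. The spectra.* For the moment we allow irrational entries. Write $n=2N+1$. For $1\le i\le m$, let $\sigma_{2i-1}<\sigma_{2i}$ be the two numbers $\alpha_i(0),\alpha_i(1)$, and set

$$\omega_{2i}:=\sqrt{y_i},\qquad \omega_{2i-1}:=\kappa_i:=\frac{\alpha_i(0)+\alpha_i(1)}2+\frac{\eta g_i}{2(\alpha_i(1)-\alpha_i(0))}. \tag{14}$$

We have $|\alpha_i(1)-\alpha_i(0)|\ge h/(2P^2)$ and $\eta|g_i|\le\eta\beta\le h^2/(4P^4)$. Hence $\kappa_i$ lies between $\alpha_i(0)$ and $\alpha_i(1)$. For $2m<l\le N$, set $\sigma_l=\omega_l:=P+l/N$. Both sequences are strictly increasing and bounded by $2P$.

The real parts of the eigenvalues of $A$ are

$$b_{2j}:=y_j-\eta L(q_j)\quad(0\le j\le m),\qquad b_l:=-R\quad\text{for all other }l. \tag{15}$$

Let $V$ correspond to the blocks $0,2,\ldots,2m$.

*Step 3. The maximum of $\Phi$ on $V$.* Let $u\in V$ be a unit vector, and let $r\in\mathcal B$ be given by Lemma 2.2. By (6) and (15),

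$$u^TA_Su=\sum_jy_j-\|r\|^2-\eta L(p_r). \tag{16}$$

Both $r_i$ and $\kappa_i$ lie in $[\omega_{2i-2},\omega_{2i}]$. So $s_{2i-1}(u)$ and $s_{2i}(u)$ are these two numbers in increasing order, and $s_l(u)=\omega_l$ for $l>2m$. The increasing order gives the larger of the two possible sums of products. That is,

$$\sigma_{2i-1}s_{2i-1}+\sigma_{2i}s_{2i}=(\alpha_i(0)+\alpha_i(1))\kappa_i+\max_{x_i\in\{0,1\}}\alpha_i(x_i)(r_i-\kappa_i). \tag{17}$$

This maximum is the source of the binary variables. The choice (14) says precisely that, for $x_i\in\{0,1\}$,

$$2\alpha_i(x_i)(r_i-\kappa_i)-r_i^2=-(r_i-\alpha_i(x_i))^2-\eta g_ix_i+t_i-2\alpha_i(0)\kappa_i.$$

Combining this with (16) and (17), we obtain the identity

$$\Phi(u)=\Phi_0-\min_{x\in\{0,1\}^m}\Big\{\|r-\alpha(x)\|^2+\eta L(p_r)+\eta g^Tx\Big\}, \tag{18}$$

where

$$\Phi_0:=\sum_jy_j+\sum_i\big(t_i+2\alpha_i(1)\kappa_i\big)+2\sum_{l>2m}\sigma_l^2.$$

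Let $G:=\min_x\{L(p_{\alpha(x)})+g^Tx\}$, and let $\Phi_V$ be the maximum of $\Phi$ on the unit sphere of $V$. Every $r\in\mathcal B$ occurs, so the choice $r=\alpha(x)$ gives $\Phi_V\ge\Phi_0-\eta G$. In the other direction, (13) and completing the square give

$$\|r-\alpha(x)\|^2+\eta L(p_r)\ge\eta L(p_{\alpha(x)})-8\eta^2\beta^2P^2.$$

Consequently,

$$0\le\Phi_V-(\Phi_0-\eta G)\le\frac\eta{100}. \tag{19}$$

*Step 4. Vectors outside $V$.* Any unit vector can be written as $u=u_1\cos\phi+u_2\sin\phi$, with unit vectors $u_1\in V$, $u_2\in V^\perp$ and $0\le\phi\le\pi/2$. Since $b_{2j}\ge-1$,

$$u^TA_Su\le u_1^TA_Su_1-(R-1)\sin^2\phi.$$

Also $\|u-u_1\|\le2\sin\phi$, so Lemma 2.1 gives $\psi(u)\le\psi(u_1)+32P^2\sin\phi$. Hence

$$\Phi(u)\le\Phi(u_1)+\frac{256P^4}{R-1}\le\Phi_V+\frac\eta{100}. \tag{20}$$

This estimate does not depend on $n$.

Put $D_0:=\|A\|^2+\|\Lambda\|^2-2\Phi_0-2\eta g_0$. From (3), Lemma 2.1, (12), (19) and (20),

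$$|D-D_0-2\eta E_*|\le\frac{6\eta}{100}.$$

The bounds on $\|A\|_2$, $\|\Lambda\|_2$ and $\eta^{-1}$ follow from the definitions of the parameters.

*Step 5. Rounding.* The $b_l$ are rational. The numbers $\sigma_l$, $\omega_l$ and $D_0$ are explicit expressions in square roots of rationals. Consecutive $\sigma_l$, and consecutive $\omega_l$, differ by at least $P^{-O(1)}/n$. By the triangle inequality, $\sqrt D$ is 1-Lipschitz in each of $A$ and $\Lambda$.

Rounding to $O(\log(nP))$ binary places therefore preserves the form (4) and changes each of $D$ and $D_0$ by at most $\eta/100$. This proves (11), and all the computations take polynomial time. ∎

## 5 Application I — Exact Solutions

The Subset Sum problem asks, for positive integers $a_1,\ldots,a_m$ and $v$, whether $\sum a_ix_i=v$ for some $x\in\{0,1\}^m$. It is NP-complete [9]. It is also an instance of Problem B with a single pole. Indeed, the data

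$$z_1=1,\qquad t_i=i+1,\qquad \delta_i=-ia_i,\qquad c_1=1,\qquad v_1=v$$

give $E(x)=(\sum a_ix_i-v)^2$, and they have a bound $P$ of polynomial bit length.

Apply Theorem 4.1 with $n=4m+1$. If a solution exists, then $D\le D_0+\eta/10$. Otherwise $E_*\ge1$ and $D\ge D_0+19\eta/10$. Comparing $D$ with $D_0+\eta$ decides the instance. We have proved the following.

**Theorem 5.1** *It is NP-hard to decide whether $D(A,\Lambda)$ is at most a given rational number, even for rational matrices of the form (4). In particular, Problem A is NP-hard for real normal matrices with simple eigenvalues, each having exactly one real eigenvalue.*

**Remark** The instances (4) become easy after any one of three small changes. If unitary $Q$ are allowed, the answer is (2). If the two $1\times1$ blocks are deleted, the answer is again (2), by the remark in Section 3. If the entry 1 of $\Lambda$ is replaced by 0, von Neumann's inequality shows that $Q=I$ is optimal.

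## 6 Application II — Approximate Solutions

In the preceding reduction $\eta$ is exponentially small. This leaves room for a numerical method that reaches moderate accuracy quickly. To exclude such a method, we need hard instances of Problem B with a much smaller bound $P$. We obtain them by using many poles.

The difficulty is that a Cauchy matrix has few free parameters. We overcome it by representing each unknown by a cluster of nodes. A pole next to the cluster forces its variables to agree. Seen from $k$ distant poles, the cluster then acts as an arbitrary column of length $k$.

**Lemma 6.1** *For each $k\ge1$ there is an integer $C_k$ with the following property. Let $U\in\mathbb Z^{k\times J}$ and $v\in\mathbb Z^k$ have entries of modulus at most a positive integer $\Omega$. For fixed $k$, one can construct in polynomial time an instance of Problem B with bound $P=\Omega(2J)^{C_k}$ such that*

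1. *$E_*\le\frac14$ if $U\xi=v$ has a solution $\xi\in\{0,1\}^J$;*
2. *$E_*\ge1$ otherwise.*

(pf): For distinct numbers $\tau_0,\ldots,\tau_{k+1}$, put

$$\gamma_l:=\prod_{l'\ne l}(\tau_l-\tau_{l'})^{-1}.$$

These are the residues of $1/\prod_l(z-\tau_l)$, so their sum is zero. Their sum over a proper nonempty subset $I$ is a nonzero rational function of $\tau$, since it has a pole along $\tau_l=\tau_{l'}$ for $l\in I$, $l'\notin I$. We may therefore fix distinct positive integers $\tau_l$ for which no such sum vanishes. Let $\gamma>0$ be the least modulus of these sums. All these choices depend only on $k$.

We first allow rational nodes and negative poles. Let $\varepsilon=1/T$, where the integer $T\ge2\max\tau_l$ will be chosen below. The nodes are

$$t_{jl}:=j+\varepsilon\tau_l,\qquad 1\le j\le J,\quad 0\le l\le k+1,$$

with variables $x_{jl}$. Let $f_j$ be the polynomial of degree at most $k$ determined by

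$$f_j(j)=1,\qquad f_j(-\nu)=\frac{U_{\nu j}}{\Omega}\cdot\frac{\prod_l(-\nu-t_{jl})}{-\nu-j}\quad(1\le\nu\le k).$$

Define $\delta_{jl}$ by the partial fraction expansion

$$\frac{(z-j)f_j(z)}{\prod_l(z-t_{jl})}=\sum_l\frac{\delta_{jl}}{z-t_{jl}},\qquad\text{so that}\qquad \delta_{jl}=\varepsilon^{-k}\tau_l\gamma_lf_j(t_{jl}). \tag{21}$$

We use two kinds of poles, and we call the expression squared in (10) the residual.

For $1\le\nu\le k$, take a pole at $-\nu$ with multiplier $\Omega$ and target $v_\nu$. If $x$ is constant on each cluster, say $x_{jl}=\xi_j$, then by (21) its residual is exactly $(U\xi-v)_\nu$.

For $1\le j\le J$, take a pole at $j$ with multiplier $2\varepsilon^{k+1}/\gamma$ and target 0. Its residual is

$$e_j(x)=-\frac2\gamma\sum_l\gamma_lf_j(t_{jl})x_{jl}+\frac{2\varepsilon}\gamma\sum_{j'\ne j}\sum_l\frac{\tau_l\gamma_lf_{j'}(t_{j'l})x_{j'l}}{j-t_{j'l}}. \tag{22}$$

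The values prescribed for $f_j$ are at most $(J+k+1)^{k+2}$ in modulus, and they are prescribed at distinct integers in $[-k,J]$. By Lagrange's formula, $f_j$ and $f_j'$ are bounded on $[j,j+1]$ by a polynomial in $J$ that depends only on $k$. The denominators $j-t_{j'l}$ in (22) have modulus at least $\frac12$. Hence there is an integer $\Gamma=(2J)^{O_k(1)}\ge\max\tau_l$, independent of $\Omega$ and $\varepsilon$, such that for all $x$,

$$|f_j(t_{jl})-1|\le\Gamma\varepsilon,\qquad \Big|e_j(x)+\frac2\gamma\sum_l\gamma_lx_{jl}\Big|\le\Gamma\varepsilon. \tag{23}$$

Choose $T:=2J\Gamma$. If $x$ is not constant on cluster $j$, then $|e_j(x)|\ge2-\frac12$, so $E(x)\ge1$. If $x_{jl}=\xi_j$ for all $j$ and $l$, then $|e_j(x)|\le1/(2J)$ for every $j$, and

$$\|U\xi-v\|^2\le E(x)\le\|U\xi-v\|^2+\tfrac14.$$

Both assertions about $E_*$ follow.

Finally, apply the map $z\mapsto T(z+k+1)$ to the nodes and poles, and multiply each $\delta_{jl}$ by $T$. This leaves $E$ unchanged and makes all nodes and poles positive integers. By (23), $\frac12\le f_j(t_{jl})\le\frac32$, so (21) bounds both $|\delta_{jl}|$ and its reciprocal by $(2J)^{O_k(1)}$. Thus $\Omega(2J)^{C_k}$ is a bound for a suitable $C_k$. ∎

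The Exponential Time Hypothesis asserts that, for some $c>0$, 3-SAT with $s$ variables cannot be decided in time $O(2^{cs})$. By the sparsification lemma [8], it is equivalent to the same assertion with $s$ counting variables plus clauses. Dividing a formula into $k$ parts, as we do below, is a familiar device in such lower bounds; see [14].

**Theorem 6.1** *Assume the Exponential Time Hypothesis. Then the following hold, even for rational matrices of the form (4).*

1. *For no fixed $\theta>0$ is there a polynomial time algorithm that computes $D(A,\Lambda)$ with absolute error at most $n^{-\theta}\|A\|_2\|\Lambda\|_2$.*
2. *No algorithm computes $D(A,\Lambda)$ with relative error at most $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

(pf): Consider a 3-SAT formula with $s$ variables and clauses in total. Write a negated variable as $1-\xi_j$. Replace each clause by the equation saying that its three literals and two new zero-one variables add up to 3. This gives at most $s$ linear equations in $J\le2s$ zero-one unknowns, solvable exactly when the formula is satisfiable. All coefficients, right-hand sides and residuals are integers of modulus at most 3.

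Fix $k$ and divide the equations into $k$ groups of at most $\lceil s/k\rceil$ each. Within each group, add the equations with multipliers $1,4,4^2,\ldots$. The sum holds only if every equation in the group holds, because the first nonzero residual would not be divisible by 4. We obtain an equivalent system $U\xi=v$ with $k$ rows and $\Omega=4^{\lceil s/k\rceil}$. Lemma 6.1 turns it into an instance of Problem B with

$$P\le4^{s/k}s^{O_k(1)}.$$

Suppose the algorithm in assertion 1 exists. Apply Theorem 4.1 with the least odd $n\ge4m+1$ satisfying $n^\theta\ge10P^{3C}$. By (11), the algorithm determines $D$ to within $\eta/10$. The algorithm in assertion 2 does the same with $n=4m+1$ and $\epsilon=1/(40nP^{3C})$, since $D\le4nP^{2C}$.

If the formula is satisfiable, then $D-D_0\le0.6\eta$. If not, then $D-D_0\ge1.9\eta$. So either algorithm decides the formula. The total time is at most

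$$P^{C'}s^{O_k(1)}\le4^{C's/k}s^{O_k(1)},$$

where $C'$ depends on $\theta$ and on the algorithm, but not on $k$. For large $k$ this contradicts the hypothesis. ∎

Theorems 3.1 and 6.1 together show that, under the hypothesis, no polynomial time method improves the worst-case error of the Wielandt-Hoffman value, measured in units of $\|A\|_2\|\Lambda\|_2$, by any power of $n$. This includes any polynomial time implementation of the descent flow of [2], however its starting points are computed. Two questions are not settled here: whether Problem A for normal $A$ is strongly NP-hard, and whether the error $\epsilon\|A\|_2\|\Lambda\|_2$ can be reached in polynomial time for each fixed $\epsilon>0$.
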